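# Optimal Subsampling in Longitudinal Models under a Memory Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal data arrive one wave at a time, so the within-subject correlation can be learned only from what is carried between waves. This paper asks how accurately an arbitrary one-pass algorithm that carries $B$ nats can estimate the correlation, and whether subsampling can do as well. We consider the balanced Gaussian linear model with $n$ waves and compound symmetric correlation $\rho\ge0$, when $n\to\infty$ and $\lambda=n\rho$ stays bounded. We first prove that, whatever the number of subjects, no algorithm retains more Fisher information about $\lambda$ than
$$\{1+o(1)\}\,\frac{2B}{\log n}\,\frac{\lambda-\log(1+\lambda)}{\lambda^2}.$$
We then construct a rotating subsampling method whose mean squared error attains the reciprocal of this bound. It requires that $B/\log n$ diverge more slowly than the number of subjects, that the number of covariates be fixed, and that the variance lie in a known compact range. Together these results give the exact asymptotic minimax risk over all algorithms. For general $n$ and $\rho\ge0$ we give information bounds without sharp constants.

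**Keywords:** Compound symmetry; Minimax risk; Optimal subsampling; Streaming data

## 1 Introduction

Large longitudinal studies record many subjects on many occasions, and it may be too costly to keep every record available. Subsampling retains only a few subjects, and its theory explains how to choose them. That theory does not say whether retaining subjects is a good use of the resources. A sketch or another summary of the same size might be far more accurate.

For independent responses, sampling probabilities have been based on leverage scores (Ma et al, 2015) and on the A-optimality criterion (Wang et al, 2018). Wang et al (2023) derived optimal probabilities for the regression and covariance parameters of a longitudinal model. In their experiments, most of the error came from the covariance parameters. Other work treats marginal models (Han and Fu, 2023), quantile regression (Li et al, 2026) and coresets for panel regression (Huang et al, 2020). Where these papers prove optimality, it is within a class of sampling schemes. Luo et al (2023) developed estimators that are updated as new waves arrive. Our aim is to compare subsampling with *all* procedures that read the waves in time order and have a given amount of memory.

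We use the model of Wang et al (2023),
$$\mathbf y_i=\mathbf X_i\boldsymbol\beta+\boldsymbol\varepsilon_i,\qquad i=1,\dots,m, \tag{1}$$
where the $\mathbf X_i$ are nonrandom $n\times d$ matrices and the $\boldsymbol\varepsilon_i$ are independent $\mathcal N(\mathbf 0,\mathbf V)$ vectors with
$$\mathbf V=\sigma^2\{(1-\rho)\mathbf I+\rho\mathbf J\},\qquad 0\le\rho<1. \tag{2}$$
Here $\mathbf J$ is the matrix of ones. We write $\lambda=n\rho$ and mainly study long panels with bounded $\lambda$, in which measurement noise remains a non-negligible part of a subject's mean. For a memory of $B$ nats, define
$$r=\frac{2B}{\log n},\qquad \varphi(\lambda)=\int_0^1\frac{u\,du}{1+\lambda u}=\frac{\lambda-\log(1+\lambda)}{\lambda^2}, \tag{3}$$
with $\varphi(0)=1/2$. We show that, when $n$, $r$ and $m/r$ diverge, the best possible mean squared error for $\lambda$ is asymptotically $1/\{r\varphi(\lambda)\}$. A subsampling method attains it, for fixed $d$ and $\sigma^2$ in a known compact range.

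The closest earlier results come from two other literatures. The first is estimation from compressed data (Zhang and Berger, 1988; Hadar and Shayevitz, 2019). For two parties, Hadar et al (2019) found the exact cost of estimating a correlation near zero, together with nonmatching bounds at other correlations. The second is streaming computation. Braverman et al (2020) proved that predicting the majority of $n$ coin flips needs memory of order $\log n$, and Braverman and Zamir (2025) determined the order of the memory needed to estimate second moments. These results explain why a logarithm appears in (3), but they give neither the constant nor the dependence on $\lambda$. We are not aware of an earlier sharp result for a growing number of dependent waves.

Section 2 defines the class of algorithms. Section 3 gives the information bound and the optimal subsampling method. Section 4 compares this method with a fixed subsample, and Section 5 discusses limitations. All proofs are in the appendices.

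## 2 Memory constraints in longitudinal models

Let $\mathbf y_{\cdot t}=(y_{1,t},\dots,y_{m,t})'$ denote the $t$-th wave. An *algorithm with memory $B$* starts from a constant state $M_0$ and computes
$$M_t=f_t(M_{t-1},\mathbf y_{\cdot t},U),\qquad t=1,\dots,n. \tag{4}$$
Each $M_t$ takes at most $e^B$ values, and $U$ is a random seed independent of the data. The measurable maps $f_t$ are arbitrary and may depend on all the covariates. The estimator is a function of $(M_n,U)$.

This class contains response-dependent subsampling, quantized sketches and online gradient methods. We write $\mathcal I(\lambda)$ for the Fisher information about $\lambda$ in $(M_n,U)$ when $\boldsymbol\beta$ and $\sigma^2$ are known.

The likelihood depends on the responses through
$$\sum_i\mathbf X_i'\mathbf y_i,\qquad \sum_i\mathbf X_i'\mathbf J\mathbf y_i,\qquad \sum_i\mathbf y_i'\mathbf y_i,\qquad \sum_i(\mathbf 1'\mathbf y_i)^2.$$
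The first three statistics can be accumulated wave by wave, and the first two determine the generalized least squares estimator at every $\rho$. The difficulty lies in the last one, which calls for a running sum for each subject. A sum of $n$ errors has size $\sqrt n$ and occupies about $\frac12\log n$ nats. Thus $r$ is the number of running sums that fit in the memory.

## 3 Optimal subsampling algorithms

We first recall two existing ways of selecting subjects.

1. **Fixed subsampling method**: Choose $r$ subjects uniformly and follow them through all the waves.
2. **Score-based subsampling methods**: Use the gradient-based or optimal probabilities of Wang et al (2023). These depend on the complete record of every subject, so they cannot be computed in one pass with small memory.

To find the best method, we begin with a bound that covers every algorithm of the form (4). We use the following assumptions.

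**Assumption 1** $\lambda\in[0,\bar\lambda]$ for a fixed $\bar\lambda\in(0,\infty)$.

**Assumption 2** $n\to\infty$, $r\to\infty$ and $m/r\to\infty$.

**Assumption 3** $d$ is fixed, and $\sigma^2$ lies in a known compact subinterval of $(0,\infty)$.

**Theorem 1** *There is a sequence $\delta_n\to0$, depending only on $\bar\lambda$, such that under Assumption 1, for all $m$ and $B$, every algorithm with memory $B$ satisfies*
$$\mathcal I(\lambda)\le(1+\delta_n)\,r\,\varphi(\lambda). \tag{5}$$

The proof has three parts. We first show that within a block of waves an algorithm can explain no more noise than $r$ running sums do. Next we reveal a small part of the randomness in the data. This makes the posterior score of the subject effects approximately linear, however nonlinear the algorithm is, with an error that does not depend on $m$. Finally, a control variate and a matrix inequality produce $\varphi$.

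The integral in (3) suggests how to attain the bound. Suppose that a subject is followed briefly when a fraction $u$ of the study remains. Comparing that record with the subject's later responses gives information at rate $u/(1+\lambda u)$. A coarse copy of the record suffices for this comparison, and all such comparisons can be added into one number. This leads to the following method, which rotates subjects in the manner of repeated surveys (Patterson, 1950).

3. **Rotating subsampling method**: Form $k-1$ consecutive periods of $\ell=\lfloor n/k\rfloor$ waves, starting at the first wave. Draw $k-1$ disjoint cohorts of $r_0$ subjects. Let $\mathbf e_{jt}\in\mathbb R^{r_0}$ be the least squares residuals from regressing the responses of cohort $j$ on its covariates at wave $t$.

   In Step 1, accumulate $\sum_t\mathbf e_{jt}$ during period $j$. At the end of the period, replace it by the frozen vector $\mathbf f_j=\ell^{-1/2}\sum_t\mathbf e_{jt}$.

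   In Step 2, accumulate the scalar $\sum_{t>j\ell}\mathbf f_j'\mathbf e_{jt}$ during the remaining waves. Also accumulate $\sum_{t=1}^n\|\mathbf e_{1t}\|^2$. Every summand and every frozen vector is rounded at random, without bias, to adjacent multiples of $1/\log n$.

   At the end, put $\pi_j=1-j\ell/n$ and compute
$$T_j=\frac{\sum_{t>j\ell}\mathbf f_j'\mathbf e_{jt}}{r_0\pi_j\sqrt\ell},\qquad \tilde\sigma^2=\frac{\sum_t\|\mathbf e_{1t}\|^2}{nr_0},\qquad \lambda_0=\frac{T_1}{\tilde\sigma^2},$$
$$\tilde\lambda=\frac1{\tilde\sigma^2}\sum_{j=2}^{k-1}w_j(\lambda_0)T_j,\qquad w_j(\lambda)\propto\frac{\pi_j}{1+\lambda\pi_j},\qquad \sum_{j=2}^{k-1}w_j(\lambda)=1. \tag{6}$$
   Here $\tilde\sigma^2$, the pilot estimate $\lambda_0$ and $\tilde\lambda$ are each truncated to their known ranges. Appendix C gives a rule for overflow.

**Theorem 2** *Under Assumptions 1–3, $k$ and $r_0=\{1-o(1)\}r$ can be chosen from $(m,n,B)$ so that the rotating method has memory $B$ for large $n$ and*
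$$\mathbb E(\tilde\lambda-\lambda)^2\le\frac{1+o(1)}{r\varphi(\lambda)},$$
*uniformly in $\lambda$, $\boldsymbol\beta$, $\sigma^2$ and the covariates.*

**Theorem 3** *Under Assumptions 1–3, for every fixed interval $[\lambda_1,\lambda_2]\subset[0,\bar\lambda]$ with $\lambda_1<\lambda_2$,*
$$\inf\ \sup_{\boldsymbol\beta,\ \sigma^2,\ \lambda\in[\lambda_1,\lambda_2]}\ r\varphi(\lambda)\,\mathbb E(\tilde\lambda-\lambda)^2\longrightarrow1,$$
*where the infimum is over all estimators $\tilde\lambda$ computed by algorithms with memory $B$.*

**Remark 1:** The subsampling literature often measures error from a full-data estimator $\hat\lambda$. If $\hat\lambda$ has mean squared error $O(1/m)$ uniformly, the triangle inequality shows that Theorems 2 and 3 also hold for the loss $(\tilde\lambda-\hat\lambda)^2$.

Without Assumption 1 we have cruder bounds. They use the common randomness reduction of Hadar et al (2019).

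**Theorem 4** *For all $m$, all $n\ge2$ and all $\rho\in(0,1)$, the Fisher information about $\rho$ retained by an algorithm with memory $B$ is at most*
$$B\min\left\{\frac{n(n-1)}{(1-\rho)^2},\ \frac{2n}{\rho(1-\sqrt\rho)^2}\right\}.$$

## 4 Efficiency Results and Analysis

By (2), the information about $\lambda$ in one complete subject is
$$\frac1{2n^2}\left[\frac{(n-1)^2}{\{1+(n-1)\rho\}^2}+\frac{n-1}{(1-\rho)^2}\right]\longrightarrow\frac1{2(1+\lambda)^2}.$$
Table 1 compares the resulting variance for a fixed subsample of $r$ subjects with the optimum. Its entries are values of the limiting formulas, not simulation results.

**Table 1:** Limiting variances multiplied by $r$.

| $\lambda$ | 0 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Fixed subsample, $2(1+\lambda)^2$ | 2 | 4.5 | 8 | 18 | 72 | 242 |
| Optimum, $1/\varphi(\lambda)$ | 2 | 2.64 | 3.26 | 4.44 | 7.79 | 13.15 |
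| Efficiency of the fixed subsample | 1 | 0.59 | 0.41 | 0.25 | 0.11 | 0.05 |

At independence, a fixed uniform subsample is as informative as any algorithm. For $\lambda>0$ it is inefficient, and its efficiency behaves like $1/(2\lambda)$ for large $\lambda$. The reason is that it keeps spending memory on subjects whose effects are already well determined. The optimal method chooses its subjects without looking at the responses, so response-dependent selection brings no first-order gain in this regime.

For fixed $\rho\in(0,1)$, Theorem 4 limits the information to order $nB$. Subsampling attains this order when $\boldsymbol\beta$ is known, $m\ge nB$ and $B\ge2\log(nB)\ge2$, with $B\ge 2$. At each wave, store the signs of the errors of $\lfloor B/2\rfloor$ new subjects, and count their agreements with the next wave. The total count is binomial with success probability $1/2+\arcsin(\rho)/\pi$, so it carries information at least $4(n-1)\lfloor B/2\rfloor/\pi^2$.

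## 5 Discussion

We determined the asymptotic cost in memory of estimating a compound symmetric correlation in a long panel with bounded $n\rho$. A subsampling method is optimal among all one-pass algorithms, including the constant. Since an algorithm may ignore entries, Theorem 1 also holds under any fixed pattern of missing values. Theorem 2 needs only $(k-1)r_0$ complete subjects.

The results have several limitations. They count what is carried between waves, and not computing time or workspace within a wave. The error terms decay slowly in $n$, so we make no claim of optimal constants for short panels. When $n\rho\to\infty$, we have not determined the constant. If also $\rho\to0$, we have not determined whether Theorem 4 can be improved by a logarithmic factor. Negative correlations and other covariance structures are not covered.

## Appendix A A lemma on running sums

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$, and $I(\cdot\,;\cdot)$ is mutual information. The relative entropy of a law with mean $a$ from the standard normal law is at least $\|a\|^2/2$. Hence, for standard normal $z$ and discrete $M$,
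$$\mathbb E\|\mathbb E(z\mid M)\|^2\le2I(z;M). \tag{A1}$$
Part (a) below is a Gaussian version, with a sharp constant, of the bound of Braverman et al (2020). It uses their measure of information.

**Lemma 1** *Suppose that a deterministic algorithm with memory $B$ reads independent $\mathcal N(0,\mathbf I_m)$ vectors $z_1,\dots,z_\ell$. Let $S_t=\sum_{s\le t}z_s$ and $R_t=\sum_{s<s'\le t}z_s'z_{s'}$. Then*

*(a) $\mathbb E\|\mathbb E(S_\ell\mid M_\ell)\|^2\le2B(\ell+q)/\log q$ for every integer $q\ge2$;*

*(b) $\mathbb E\{\mathbb E(R_\ell\mid M_\ell)^2\}\le B\ell(\ell-1)$.*

*Proof* (a) Put $M_t=M_\ell$ for $t>\ell$. Let $F=\mathbb E(S_\ell\mid M_\ell)$, $F_t=\mathbb E(F\mid z_s,\,s\le t)$ and $V_t=\mathbb E\|F_t\|^2$. Then $F_t$ is a function of $M_t$, and $V_t$ increases from $0$ to $V=\mathbb E\|F\|^2=\sum_s\mathbb EF'z_s$.

For $s\le t$, let $I_{s,t}=I(z_s;M_t\mid M_{s-1})$. This equals $I(z_s;M_t\mid z_1,\dots,z_{s-1})$, so $\sum_sI_{s,t}\le B$ for each $t$. The difference $F_t-F_{s-1}$ is a function of $(M_{s-1},M_t)$, so (A1) gives
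$$\mathbb EF'z_s=\mathbb E(F_t-F_{s-1})'z_s\le\{2(V_t-V_{s-1})I_{s,t}\}^{1/2}.$$
Take $t=s+p-1$ and sum over $s\le\ell$. Since $\sum_s(V_{s+p-1}-V_{s-1})\le pV$, the Cauchy–Schwarz inequality gives $\sum_sI_{s,s+p-1}\ge V/(2p)$. Summing over $p\le q$ yields $(V/2)\log q\le(\ell+q)B$.

(b) We have
$$\mathbb E(R_t\mid M_{t-1},z_t)=\mathbb E(R_{t-1}\mid M_{t-1})+\mathbb E(S_{t-1}\mid M_{t-1})'z_t.$$
The two terms are orthogonal, and by (A1) the second has second moment at most $2B(t-1)$. Conditioning on $M_t$ instead of $(M_{t-1},z_t)$ can only reduce the second moment. The claim follows by induction. □

## Appendix B Proof of Theorem 1

We fix the seed and take $\boldsymbol\beta=\mathbf 0$ and $\sigma^2=1$. By compactness, it suffices to prove $\mathcal I(\lambda)\le\{\varphi(\lambda_*)+o(1)\}r$ along any sequence with $n\to\infty$ and $\lambda\to\lambda_*$, with $m$, $B$ and the algorithm arbitrary. Constants in $O(\cdot)$ depend only on $\lambda_*$. Put
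$$D=\log n,\quad K=\lceil D^{18}\rceil,\quad \Delta=D^6,\quad v=(1-\rho)K,\quad h=(v-2K/D)^{-1},$$
so that $Kh\to1$. Appending fewer than $K$ waves, which the algorithm ignores, changes $\lambda$ and $\mathcal I$ by factors $1+o(1)$. We may therefore assume that the waves form $K$ blocks of equal length $\ell$.

### B.1 Block scores

Let $b\sim\mathcal N(0,\lambda\mathbf I_m)$, and let $w_1,\dots,w_n$ be standard Brownian motions in $\mathbb R^m$, all independent. We represent the data and define block processes by
$$\mathbf y_{\cdot t}=n^{-1/2}b+K^{-1/2}w_t(v),\qquad W_j(u)=b+\ell^{-1/2}\sum_{t\in\text{block }j}w_t(u).$$
Then $W_j(v)$ is $\sqrt n$ times the average wave in block $j$. The deviations of the waves from their block averages are independent of $(b,W_1,\dots,W_K)$.

Let $\Pi_j=(M_\ell,M_{2\ell},\dots,M_{j\ell})$. Let $g_j(v,w)$ be the probability of passing from state $M_{(j-1)\ell}$ to state $M_{j\ell}$ given $W_j(v)=w$, where the two states are suppressed in the notation. Let $g_j(u,\cdot)$ be its convolution with $\mathcal N(0,(v-u)\mathbf I)$. For $u<v$, this function is positive and smooth for every transition that has positive probability.

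For $0\le u\le2K/D$, define
$$\mu_j(u)=\nabla\log g_j(u,W_j(u)),\qquad \Lambda_j(u)=-\nabla^2\log g_j(u,W_j(u)).$$
Differentiating the convolution shows that, given $(b,W_j(u),\Pi_j)$, the vector $\{W_j(v)-W_j(u)\}/(v-u)$ has mean $\mu_j(u)$ and covariance $(v-u)^{-1}\mathbf I-\Lambda_j(u)$. Hence $\mu_j(u)$ and $\Lambda_j(u)$ have moments of all orders, which justifies the integrations by parts below. Since the transition probabilities sum to one, we also have
$$\Lambda_j(u)\preceq h\mathbf I,\qquad \mathbb E_-\mu_j(u)=0,\qquad \mathbb E_-\Lambda_j(u)=\mathbb E_-\mu_j(u)\mu_j(u)', \tag{B1}$$
where $\mathbb E_-$ conditions on $(b,W_j(u),\Pi_{j-1})$.

Apply Lemma 1(a) within block $j$ with $q=\lfloor\ell/D\rfloor$, conditionally on $b$, the earlier blocks and all the $w_t(u)$. Since $\log q=\{1-o(1)\}D$, Jensen's inequality gives
$$\mathbb E\|\mu_j(u)\|^2\le\frac{2B(\ell+q)}{(v-u)\ell\log q}\le\{1+o(1)\}rh, \tag{B2}$$
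uniformly in $j$ and $u$.

Given $(b,\Pi_j)$, the process $W_j$ solves $dW_j=\mu_j\,du+d\widetilde W$ for a Brownian motion $\widetilde W$, and its drift is a martingale (Föllmer, 1985; Lehec, 2013). Itô's formula gives $d\mu_j=-\Lambda_j\,d\widetilde W$. Therefore
$$\mathbb E\|\mu_j(u)-\mu_j(u')\|^2=\int_{u'}^u\mathbb E\|\Lambda_j(x)\|^2dx\le\mathbb E\|\mu_j(u)\|^2.$$
By (B2) and averaging, there is an $\eta\in[K/D,2K/D]$ such that
$$\sum_j\mathbb E\|\Lambda_j(\eta)\|^2=O(rD/K),\qquad \sum_j\mathbb E\|\mu_j(\eta)-\mu_j(\eta-\Delta)\|^2=O(rD\Delta/K). \tag{B3}$$
From now on, $\mu_j=\mu_j(\eta)$, $\Lambda_j=\Lambda_j(\eta)$, $Y_j=W_j(\eta)$ and $\zeta_j=Y_j-b$.

### B.2 Side information

We now give the statistician some extra variables. Revealing a little Gaussian information in order to simplify a posterior is an idea from stochastic localization (Eldan, 2020).

Put $\kappa=\Delta/\eta$ and $\omega=\Delta(1-\kappa)-D$. With new independent vectors $\nu_0\sim\mathcal N(0,D\mathbf I)$ and $\nu_j\sim\mathcal N(0,\omega\mathbf I)$, let
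$$Z=b+\nu_0,\qquad Y_j^-=Z+(1-\kappa)\zeta_j+\nu_j.$$
By the Brownian bridge formula, for each single $j$, the vector $Y_j^-$ has the same joint law with $b$, $Y_j$ and the data as $W_j(\eta-\Delta)$ has. Define
$$\mathcal G=\sigma\{Z,(\zeta_k,Y_k^-)_{k\le K},\Pi_K\},\qquad \mathcal F_j=\sigma\{b,Z,(\zeta_k,Y_k^-)_{k\le K},\Pi_j\}.$$
At $u=\eta$, (B1) holds with $\mathbb E_-=\mathbb E(\cdot\mid\mathcal F_{j-1})$. In particular, the $\mu_j$ are martingale differences.

**Lemma 2** *Let $Q=\sum_{j<k}\mu_j'\mu_k$. Then $\mathcal I(\lambda)^{1/2}\le\|\mathbb E(Q\mid\mathcal G)\|_2+o(\sqrt r)$.*

*Proof* Let $z_t=\{w_t(v)-w_t(\eta)\}/\sqrt{v-\eta}$. Giving the $z_t$ a common correlation $\epsilon$ leaves $\sigma^2$ unchanged and increases $\lambda$ by $\ell(v-\eta)\epsilon$. Thus the score of $M_n$ is $\mathbb E(S\mid M_n)$, where
$$S=\frac{\sum_{s<t}z_s'z_t}{\ell(v-\eta)}.$$
It follows that $\mathcal I^{1/2}\le\|\mathbb E(S\mid\mathcal G)\|_2$.

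The indicator of a given value of $\Pi_K$ is a product over blocks, so the blocks remain independent given $\mathcal F_K$. The terms of $S$ that involve two different blocks therefore have conditional mean $Q$ given $\mathcal F_K$.

For the remaining terms, enlarge every $\mathcal F_j$ by all the $w_t(\eta)$. The conditional means of the $K$ within-block sums are then martingale differences. By Lemma 1(b), each has second moment at most $Bh^2$. Their total is $KBh^2=o(r)$. □

By (B1) and (B2),
$$\mathbb EQ^2\le h\sum_k\sum_{j<k}\mathbb E\|\mu_j\|^2\le\{1/2+o(1)\}r.$$
This proves the theorem when $\lambda_*=0$. We assume from now on that $\lambda_*>0$.

### B.3 Linearization

Let $\theta_j=\nabla\log g_j(\eta-\Delta,Y_j^-)$, and put
$$P_j=\mathbb E(\theta_j\theta_j'\mid b,Y_j^-,\Pi_{j-1}),\qquad \tilde\mu_j=\theta_j-P_j(b+\zeta_j-Y_j^-).$$
The matrix $P_j$ is the sum of $\nabla g_j\nabla g_j'/g_j$ over end states, evaluated at $(\eta-\Delta,Y_j^-)$. It is thus a function of $(Y_j^-,\Pi_{j-1})$ alone. Consequently, $\tilde\mu_j$ is affine in $b$ with $\mathcal G$-measurable coefficients. By (B1) and (B2),
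$$0\preceq P_j\preceq h\mathbf I,\qquad \mathbb E\operatorname{tr}P_j=\mathbb E\|\theta_j\|^2=O(rh). \tag{B4}$$

**Lemma 3** *Uniformly over constants $\alpha_j\in[-1,1]$,*
$$\Big\|\sum_j\alpha_j(\mu_j-\tilde\mu_j)\Big\|_2+\Big\|\sum_j\alpha_j(\Lambda_j-P_j)\Big\|_2=O(\sqrt r\,D^{-3}).$$

*Proof* Condition on $(b,Y_j^-,\Pi_{j-1})$. Then $x=Y_j-Y_j^-$ is $\mathcal N(0,\Delta\mathbf I)$. It is the first part of the increment $W_j(v)-Y_j^-$, whose variance is at least $1/h$.

Expand $\mathbb E\{\theta_j\mid W_j(v)\}$ in Hermite polynomials of this increment. The constant term is zero and the linear term has coefficient $P_j$. Conditioning on $x$ multiplies the squared norm of the term of degree $p$ by at most $(\Delta h)^p$. For a term of degree $p$ in $x$, the squared norm of the gradient is $p/\Delta$ times the squared norm of the term. Hence
$$\mathbb E(\theta_j\mid\mathcal F_{j-1})=P_jx+\chi_j(x),$$
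where
$$\mathbb E\|\chi_j\|^2\le\Delta^2h^2\,\mathbb E\|\theta_j\|^2,\qquad \mathbb E\|\nabla\chi_j\|^2\le2\Delta h^2\,\mathbb E\|\theta_j\|^2.$$
The conditional mean of $\theta_j$ is the sum of $\theta_j\,g_j(\eta,Y_j^-+x)$ over end states. Differentiating in $x$ gives $\mathbb E(\theta_j\mu_j'\mid\mathcal F_{j-1})=P_j+\nabla\chi_j$. By (B1),
$$\mathbb E(\mu_j-\tilde\mu_j\mid\mathcal F_{j-1})=-\chi_j,$$
$$\mathbb E(\Lambda_j-P_j\mid\mathcal F_{j-1})=\mathbb E\{(\mu_j-\theta_j)\mu_j'\mid\mathcal F_{j-1}\}+\nabla\chi_j.$$
Because $\mathbb E(\mu_j\mu_j'\mid\mathcal F_{j-1})\preceq h\mathbf I$, the first matrix on the right has norm $\|\cdot\|_2$ at most $\sqrt h\,\|\mu_j-\theta_j\|_2$. By (B3) and (B4), the norms $\|\cdot\|_2$ of all these conditional means sum over $j$ to $O(\Delta\sqrt{r/K})=O(\sqrt r\,D^{-3})$.

After the conditional means are subtracted, the terms are martingale differences. Their total second moment is at most
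$$\sum_j\mathbb E\big(2\|\mu_j-\theta_j\|^2+2\Delta\|P_j\|^2+\|\Lambda_j\|^2\big)=O(rD\Delta/K).\qquad□$$

### B.4 A control variate

Let $\tau=(1/\lambda+1/D)^{-1}$, so that $\tau\to\lambda_*$. Up to a factor depending only on $Z$, the joint density of $b$ and the variables generating $\mathcal G$ is
$$p=\exp\Big\{-\frac{\|b-\tau Z/D\|^2}{2\tau}\Big\}\prod_j\exp\Big\{-\frac{\|\zeta_j\|^2}{2\eta}-\frac{\|Y_j^--Z-(1-\kappa)\zeta_j\|^2}{2\omega}\Big\}\,g_j(\eta,b+\zeta_j).$$
Write
$$s=\nabla_b\log p=-\frac{b-\tau Z/D}{\tau}+\sum_j\mu_j,$$
and let $\tilde s$ be the same expression with $\tilde\mu_j$ in place of $\mu_j$. Define
$$u_j=(K-j)h,\qquad c_j=\frac1{1+\tau u_j},\qquad a_j=1-c_j,$$
$$L=\sum_jP_j,\qquad L_a=\sum_ja_jP_j,\qquad \Omega=\tau^{-1}\mathbf I+L,\qquad F=\tfrac12\Omega^{-1/2}L_a\Omega^{-1/2}.$$
By (B4), the matrices $L$, $L_a$ and $F$ have operator norm $O(1)$ and norm $\|\cdot\|_2$ of order $O(\sqrt r)$. Finally, put
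$$H=-\sum_ja_j\tilde\mu_j+F\tilde s,\qquad A=L_a-F\Omega,\qquad C=s'H+\operatorname{tr}A.$$

The field $H$ is affine in $b$, with $\mathcal G$-measurable coefficients and Jacobian $A$. Integration by parts gives $\mathbb E(fC\mid\mathcal G)=-\mathbb E(H'\nabla_bf\mid\mathcal G)$ for $f=1$, $Q$ and $C$. Thus $\mathbb E(C\mid\mathcal G)=0$. With $N_j=\sum_{k\ne j}\mu_k$, and one more integration by parts for the second identity, we also get
$$\mathbb EQC=\sum_j\mathbb EH'\Lambda_jN_j,\qquad \mathbb EC^2=\mathbb EH'\Big(\tau^{-1}\mathbf I+\sum_j\Lambda_j\Big)H+\mathbb E\operatorname{tr}A^2.$$
By (B1),
$$\sum_j\mathbb EN_j'\Lambda_jN_j=\mathbb EQ^2+\sum_{j<k}\mathbb E\operatorname{tr}\Lambda_j\Lambda_k.$$
Combining these identities, we find that $\|\mathbb E(Q\mid\mathcal G)\|_2^2$ is at most
$$\mathbb E(Q+C)^2=\sum_j\mathbb E(N_j+H)'\Lambda_j(N_j+H)-\sum_{j<k}\mathbb E\operatorname{tr}\Lambda_j\Lambda_k+\frac{\mathbb E\|H\|^2}\tau+\mathbb E\operatorname{tr}A^2. \tag{B5}$$

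**The third term of (B5).** Let $H^\circ=-\sum_ja_j\mu_j+Fs$. Lemma 3 gives $\|H-H^\circ\|_2=O(\sqrt r\,D^{-3})$. Integration by parts gives
$$\mathbb Es'F\mu_j=\mathbb E\operatorname{tr}F\Lambda_j,\qquad \mathbb E\|Fs\|^2=\mathbb E\operatorname{tr}F^2\Big(\tau^{-1}\mathbf I+\sum_j\Lambda_j\Big)=O(r).$$
Using Lemma 3 again,
$$\mathbb E\|H\|^2=\sum_ja_j^2\,\mathbb E\|\mu_j\|^2+\mathbb E\operatorname{tr}(F^2\Omega-2FL_a)+o(r). \tag{B6}$$

**The first term of (B5).** Obtain $\bar\Lambda_j$ from $\Lambda_j$ by raising every eigenvalue below $-D^2h$ to $-D^2h$. Then $\Lambda_j\preceq\bar\Lambda_j\preceq h\mathbf I$, and the operator norm of $\bar\Lambda_j$ is at most $D^2h$. By (B3),
$$\sum_j\|\bar\Lambda_j\|_2\le\sum_j\|\Lambda_j\|_2=O(\sqrt{rD}),\qquad \sum_j\mathbb E\operatorname{tr}(\bar\Lambda_j-\Lambda_j)\le\sum_j\frac{\mathbb E\|\Lambda_j\|^2}{D^2h}=O(r/D). \tag{B7}$$
Replacing $\Lambda_j$ by $\bar\Lambda_j$ can only increase the first term.

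Let $\partial_j=\nabla_b-\nabla_{\zeta_j}$ and $s_j=\partial_j\log p$, where $Z$, all the $Y_k^-$ and $\Pi_K$ are held fixed. Let $\gamma=1/\eta+(1-\kappa)^2/\omega=O(D^{-6})$. The matrix $F$ depends on neither $b$ nor $\zeta_j$ in these coordinates. Integration by parts in $\zeta_j$ therefore gives
$$\mathbb E\|F(s-s_j)\|^2=\mathbb E\operatorname{tr}F^2(\gamma\mathbf I+\Lambda_j)=O(rD^{-6}).$$
With $G_j=\sum_{k\ne j}c_k\mu_k$, it follows that
$$\|N_j+H-G_j-Fs_j\|_2=O(\sqrt r\,D^{-3}),\qquad \|G_j+Fs_j\|_2=O(\sqrt r).$$
By the bound on the operator norm of $\bar\Lambda_j$, we may replace $N_j+H$ by $G_j+Fs_j$ at a total cost of $O(r/D)$.

Both $F$ and $\bar\Lambda_j$ are constant along $\partial_j$, since $\bar\Lambda_j$ depends on $b$ and $\zeta_j$ only through their sum. Integration by parts along $\partial_j$ gives
$$\mathbb Es_j'F\bar\Lambda_jG_j=\mathbb E\operatorname{tr}\Big(F\bar\Lambda_j\sum_{k\ne j}c_k\Lambda_k\Big),$$
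$$\mathbb Es_j'F\bar\Lambda_jFs_j=\mathbb E\operatorname{tr}\Big[F\bar\Lambda_jF\Big\{(\tau^{-1}+\gamma)\mathbf I+\sum_{k\ne j}\Lambda_k\Big\}\Big].$$
The martingale property and $\bar\Lambda_j\preceq h\mathbf I$ give
$$\mathbb EG_j'\bar\Lambda_jG_j\le h\sum_{k<j}c_k^2\,\mathbb E\|\mu_k\|^2+\mathbb E\operatorname{tr}\Big(\bar\Lambda_j\sum_{k>j}c_k^2\Lambda_k\Big).$$

We sum these three displays over $j$ and simplify the traces in two steps.

- Replace $\Lambda_k$ by $P_k$ in each inner sum, drop $\gamma$, and add the term $k=j$ to the sums over $k\ne j$. By Lemma 3, (B4) and the first bound in (B7), this costs $o(r)$.
- Carry out the sum over $j$ first. Replace $\bar\Lambda_j$ by $\Lambda_j$ using the second bound in (B7), and then by $P_j$ using Lemma 3. This also costs $o(r)$. For the last display, we use that the operator norms of the $P_k$ sum to $O(1)$ and that $\sum_k\|P_k\|_2=O(\sqrt r)$.

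The same two steps replace the second term of (B5) by $-\sum_{j<k}\mathbb E\operatorname{tr}P_jP_k+o(r)$. Together with (B6), we obtain
$$\mathbb E(Q+C)^2\le\sum_j\Big(u_jc_j^2+\frac{a_j^2}\tau\Big)\mathbb E\|\mu_j\|^2+\mathbb E\,\Xi+o(r), \tag{B8}$$
where
$$\Xi=-\sum_{j<k}(1-c_k^2)\operatorname{tr}P_jP_k+\operatorname{tr}\Big\{2FL(L-L_a)+FLF\Omega+\frac{F^2\Omega-2FL_a}\tau+A^2\Big\}.$$

We have $u_jc_j^2+a_j^2/\tau=u_j/(1+\tau u_j)$. By (B2), the sum in (B8) is therefore at most $\{\varphi(\lambda_*)+o(1)\}r$. Since $\mathbb E\operatorname{tr}L=O(r)$, Theorem 1 follows from Lemma 2 and the next inequality.

### B.5 A matrix inequality

**Lemma 4** *For any symmetric matrices $0\preceq P_j\preceq h\mathbf I$, we have $\Xi\le\frac32h\operatorname{tr}L$.*

*Proof* Expanding $A^2$, the last trace in $\Xi$ equals
$$\|L_a\|^2+2\operatorname{tr}(F\Omega)^2+2\operatorname{tr}FL^2-4\operatorname{tr}F\Omega L_a.$$
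Let $T=L^2\Omega^{-1}$. Then $\operatorname{tr}(F\Omega)^2=\|L_a\|^2/4$ and $2\operatorname{tr}FL^2=\operatorname{tr}L_aT$. In a basis in which $\Omega$ is diagonal,
$$2\operatorname{tr}F\Omega L_a=\sum_{i,i'}(\Omega_{i'i'}/\Omega_{ii})^{1/2}(L_a)_{ii'}^2\ge\|L_a\|^2,$$
as is seen by pairing $(i,i')$ with $(i',i)$. The last trace in $\Xi$ is thus at most $\operatorname{tr}L_aT-\|L_a\|^2/2\le\|T\|^2/2$. It remains to show that
$$2\sum_{j<k}(1-c_k^2)\operatorname{tr}P_jP_k\ge\|T\|^2-3h\operatorname{tr}L. \tag{B9}$$

Let $\psi(u)=1-(1+\tau u)^{-2}$ and $L_{(k)}=\sum_{j\le k}P_j$. We have $1-c_k^2=\psi(u_k)$ and $\sum_k\|P_k\|^2\le h\operatorname{tr}L$. By summation by parts, the left side of (B9) is at least
$$\sum_{k=0}^{K-1}\{\psi(u_k)-\psi(u_{k+1})\}\|L_{(k)}\|^2-h\operatorname{tr}L.$$
Let $x_i\in[0,u_0]$ be the eigenvalues of $L$. Since $L_{(k)}\succeq L-u_k\mathbf I$, Weyl's monotonicity theorem gives
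$$\|L_{(k)}\|^2\ge\sum_i(x_i-u_k)_+^2\ge\sum_i(x_i-u)_+^2-2h\operatorname{tr}L,\qquad u\in[u_{k+1},u_k].$$
The left side of (B9) is therefore at least $\sum_i\int_0^{x_i}\psi'(u)(x_i-u)^2du-3h\operatorname{tr}L$. With $y=\tau x_i$,
$$\tau^2\int_0^{x_i}\psi'(u)(x_i-u)^2du=y^2-2y+2\log(1+y)\ge\frac{y^4}{(1+y)^2}.$$
The inequality holds because both sides vanish at zero, and their derivatives are $2y^2/(1+y)$ and $\{1-(1+y)^{-2}\}\,2y^2/(1+y)$. The right side is $\tau^2$ times the square of the corresponding eigenvalue of $T$. This proves (B9). □

## Appendix C Proof of Theorem 2

Take $k=\lfloor\min(\log n,r,m/r)^{1/2}\rfloor$ and $r_0\in[r/2,r]$. Then $k\to\infty$ and there are enough subjects. All estimates below are uniform in the parameters and covariates. We use repeatedly that the operator norm of $\mathbf V$ is at most $\sigma^2(1+\bar\lambda)$.

**Memory.** The algorithm halts and returns $0$ if any of the following occurs:

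- the running vector has norm above $\sqrt{r_0n}\log n$;
- a frozen vector has norm above $\sqrt{r_0}\log n$;
- a stored scalar exceeds $(nr_0)^3$ in absolute value.

For $R\ge1$, a volume comparison shows that $\mathbb Z^{r_0}$ has at most $(cR)^{r_0}$ points of norm at most $R\sqrt{r_0}$, where $c$ is absolute. The memory used is therefore at most
$$r_0\log(c\sqrt n\log^2n)+kr_0\log(c\log^2n)+O\{k\log(nr_0)\}=\{1+o(1)\}\frac{r_0}2\log n.$$
This is at most $B$ for a suitable $r_0=\{1-o(1)\}r$.

The running vector is sub-Gaussian with variance proxy $O(\ell)$, and each frozen vector with proxy $O(1)$. Here Hoeffding's lemma handles the rounding errors. Each vector thus overflows with probability at most $\exp(-c'r_0\log^2n)$ for some $c'>0$. Each scalar has absolute mean $O(nr_0)$. By Markov's inequality and a union bound, the probability of halting is $o(1/r_0)$. The loss is bounded, so we may analyze the algorithm without halting.

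**Risk.** Let $\mathbf z_{jt}$ contain the true errors of cohort $j$ at wave $t$. Let $T_j^\circ$ be $T_j$ computed from these errors without rounding. It is an average of $r_0$ independent products of two jointly normal variables. Its mean is $\sigma^2\lambda$, and
$$r_0\operatorname{Var}T_j^\circ=\sigma^4\Big[\{1+(\ell-1)\rho\}\frac n\ell\Big(\frac{1-\rho}{\pi_j}+\lambda\Big)+\lambda^2\Big]=\{1+o(1)\}\sigma^4k\Big(\lambda+\frac1{\pi_j}\Big).$$

The residuals are $\mathbf e_{jt}=\mathbf R_t\mathbf z_{jt}$, where $\mathbf I-\mathbf R_t$ is an orthogonal projection of rank at most $d$. Using them adds to $T_j^\circ$ the quadratic form
$$(r_0\pi_j\ell)^{-1}\sum_{s\in\text{period }j}\ \sum_{t>j\ell}\mathbf z_{js}'(\mathbf R_s\mathbf R_t-\mathbf I)\mathbf z_{jt}.$$
Each matrix in this sum has rank at most $2d$ and operator norm at most $2$. The form thus has mean $O(1/r_0)$ and variance $O\{k/(r_0^2\pi_j)\}$. Rounding adds a term with conditional mean zero and variance $O\{k/(r_0\pi_j\log^2n)\}$. Hence, uniformly in $j$,
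$$\mathbb ET_j=\sigma^2\lambda+O(1/r_0),\qquad \operatorname{Var}T_j=\{1+o(1)\}\frac{\sigma^4k}{r_0}\Big(\lambda+\frac1{\pi_j}\Big).$$

Similarly, $\mathbb E(\tilde\sigma^2-\sigma^2)^2=O\{1/(nr_0)+1/r_0^2\}=o(1/r_0)$. Since $k/r_0\to0$, the pilot estimate $\lambda_0$ is consistent. Both estimates use only the first cohort, and the cohorts are independent.

Before truncation,
$$\tilde\lambda-\lambda=\tilde\sigma^{-2}\sum_jw_j(\lambda_0)(T_j-\sigma^2\lambda)+\lambda(\sigma^2/\tilde\sigma^2-1).$$
The second term has second moment $o(1/r_0)$. Given the first cohort, $r_0$ times the second moment of the first term is
$$\{1+o(1)\}\frac{\sigma^4}{\tilde\sigma^4}\,k\sum_jw_j(\lambda_0)^2\Big(\lambda+\frac1{\pi_j}\Big)+o(1).$$
The ratios $w_j(\lambda_0)/w_j(\lambda)$ are bounded and tend to one in probability, uniformly in $j$. Moreover,
$$k\sum_jw_j(\lambda)^2\Big(\lambda+\frac1{\pi_j}\Big)=\Big(\frac1k\sum_j\frac{\pi_j}{1+\lambda\pi_j}\Big)^{-1}=\frac{1+o(1)}{\varphi(\lambda)}.$$
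The result follows by bounded convergence, since truncation can only reduce the error. □

## Appendix D Proof of Theorem 3

Theorem 2 gives the upper bound. For the lower bound, fix $\boldsymbol\beta$ and $\sigma^2$. Take a smooth prior density, supported in a fixed subinterval $[\lambda_1',\lambda_2']$ of $(\lambda_1,\lambda_2)$, with finite Fisher information $\mathcal I_0$.

For each seed, the probabilities of the finitely many final states are smooth in $\lambda$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $1/\{\mathcal I_0+\mathbb E\,\mathcal I(\lambda)\}$, where the expectation is over the prior. Since $\varphi$ is decreasing and $r\to\infty$, Theorem 1 shows that the normalized maximal risk has limit inferior at least $\varphi(\lambda_2')/\varphi(\lambda_1')$. Shrinking the subinterval completes the proof. □

## Appendix E Proof of Theorem 4

Fix the seed, take $\boldsymbol\beta=\mathbf 0$ and $\sigma^2=1$, and write $\mathbf y_{\cdot t}=cb+\sqrt{1-\rho}\,z_t$. Here $c=\sqrt\rho$, and $b,z_1,\dots,z_n$ are independent standard normal vectors. As in Lemma 2, the score for $\rho$ is the conditional mean of $\sum_{s<t}z_s'z_t/(1-\rho)$. Lemma 1(b), applied conditionally on $b$, gives the first bound.

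For the second bound, the information about $c$ in $(b,M_1,\dots,M_n)$ is the sum over $t$ of the conditional information in $M_t$ given $(b,M_{t-1})$. Fix $t$, and represent
$$b=\sqrt c\,w+\sqrt{1-c}\,x,\qquad \mathbf y_{\cdot t}=\sqrt c\,w+\sqrt{1-c}\,z,$$
where $w,x,z$ are independent standard normal vectors. Draw $M_{t-1}$ from its conditional law given $b$.

Giving $x$ and $z$ correlation $\epsilon$ increases the correlation of $b$ and $\mathbf y_{\cdot t}$ by $(1-c)\epsilon$ and leaves the law of $(b,M_{t-1})$ unchanged. The $t$-th term is thus at most $\mathbb E(x'\nu)^2/(1-c)^2$, where $\nu=\mathbb E(z\mid w,M_{t-1},M_t)$.

Given $(w,M_{t-1})$, the vectors $x$ and $\nu$ are independent. The matrix $P=\mathbb E(\nu\nu'\mid w,M_{t-1})$ satisfies $P\preceq\mathbf I$, and $\mathbb E\operatorname{tr}P\le2B$ by (A1). The variational formula for relative entropy gives
$$\tfrac14\mathbb Ex'Px\le I(x;M_{t-1}\mid w)-\tfrac12\mathbb E\log\det(\mathbf I-P/2)\le2B.$$
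The information about $c$ is therefore at most $8nB/(1-c)^2$. Dividing by $(d\rho/dc)^2=4\rho$ gives the second bound. □
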